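# Debiased regression adjustment with heavy-tailed covariates: least favorable outcomes and counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central limit theorem of Lu, Yang and Wang for debiased regression adjustment requires every least squares residual to be $o(\sqrt n)$. With $p\asymp n$ covariates and nonlinear outcomes, they verify this when the coordinates are independent and both covariates and outcomes have more than four moments. We study how far these hypotheses can be weakened, for i.i.d. units whose outcomes have uniformly integrable squares. For every covariate law invariant under coordinatewise sign changes, the $p$ outcomes equal to the sign of one coordinate are least favorable. The residual condition holds for all outcomes if and only if it holds for these. The same criterion is necessary and sufficient for asymptotic normality over all outcomes with nondegenerate variance. For such outcomes, the confidence intervals are therefore valid for all $p<n$ when the coordinates are i.i.d. from any fixed nondegenerate symmetric law, Cauchy included. Without symmetry, two uniformly integrable moments suffice for independent standardized coordinates when $\limsup p/n<1$. Three negative results mark the limits. Bounded variances do not suffice. With $\pm1$ covariates and no leverage score above $p/n+o(1)$, a nominal 95% interval can have limiting coverage arbitrarily close to 87.5%. Finally, $o(n)$ i.i.d. symmetric stable covariates of index below two give no asymptotic variance reduction.

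## 1. Introduction

A completely randomized experiment gives a confidence interval for the average treatment effect without any model for the outcomes. Regression adjustment can shorten the interval while keeping this feature. Lin (2013) proved this for a fixed number $p$ of covariates, and Lei and Ding (2021) for $p$ up to about $n^{2/3}$, where $n$ is the sample size. Lu, Yang and Wang (2023), henceforth LYW, introduced a debiased estimator whose normal approximation survives when $p$ is proportional to $n$.

Apart from nondegeneracy of the variance, the covariates enter the limit theorem of LYW through one hypothesis. When a potential outcome is regressed on the covariates over the whole population, no residual may be of order $\sqrt n$. These residuals are not observed, so it matters which covariate distributions guarantee the hypothesis. LYW give a guarantee under more than four moments. Yet their simulations show valid coverage even with Cauchy covariates.

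In this paper, we give a necessary and sufficient condition for all sign-symmetric covariate laws, with no assumption on moments or independence. The condition involves only $p$ explicit outcomes. It holds for i.i.d. coordinates from any fixed nondegenerate symmetric law, however heavy its tails, and it fails for some laws with bounded variances. We also show by example that leverage scores cannot replace the residual hypothesis when $p\asymp n$.

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\mathbf 1_I$ for the indicator vector of a set $I$, and $P=I-\mathbf 1\mathbf 1^\top/n$. All projections are orthogonal. The function $\operatorname{sgn}$ acts entrywise, with $\operatorname{sgn}0=0$. Constants $C,c,c'>0$ may change between occurrences.

### 1.1. Framework, literature review and overview of contributions

Unit $i$ has covariates $X_i\in\mathbb R^p$, with $p<n$, and potential outcomes $Y_i(1),Y_i(0)$. A uniformly random set of $n_1$ units is assigned $Z_i=1$, and the other $n_0$ are assigned $Z_i=0$. Put $r_z=n_z/n$. The target is $\bar\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$.

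Let $H$ be the projection onto the span of the centered covariate columns, and let $\Pi=H+\mathbf 1\mathbf 1^\top/n$. The residual vectors are $e(z)=(I-\Pi)Y(z)$. With $\bar Y_z$ the observed mean in arm $z$, the estimator of LYW is $\hat\tau_{\rm db}=\hat\mu_1-\hat\mu_0$, where
$$
\hat\mu_z=\bar Y_z-\frac{n-1}{n_z(n_z-1)}\sum_{i,j:\,Z_i=Z_j=z}H_{ij}\{Y_j(z)-\bar Y_z\}+\frac{1-r_z}{r_zn_z}\sum_{i:\,Z_i=z}H_{ii}\{Y_i(z)-\bar Y_z\}.
$$
It depends on the covariates only through $H$, so redundant columns are harmless. Define $K=P-H+P\operatorname{diag}(H)P$ and
$$
\ell=K\Big\{\frac{Y(1)}{r_1}+\frac{Y(0)}{r_0}\Big\},\qquad m=P\Big\{\frac{Y(1)}{r_1^2}-\frac{Y(0)}{r_0^2}\Big\}.
$$
The variance found by LYW is
$$
\sigma_{\rm hd}^2=\frac{r_1r_0}{n-1}\|\ell\|^2+\frac{(r_1r_0)^2}{n-1}\sum_{i<j}H_{ij}^2(m_i+m_j)^2. \tag{1}
$$
Setting $H=0$ gives the variance $\sigma^2_{\rm cre}$ of the difference in means. Let $\hat\sigma^2$ be the positive part of the variance estimator they recommend, which is the smaller of their two proposals.

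We use three facts from LYW. They concern deterministic populations with $r_1$ converging in $(0,1)$ and
$$
\|PY(z)\|^2=O(n),\qquad \|PY(z)\|_\infty=o(\sqrt n),\qquad z=0,1. \tag{2}
$$

**(F1)** (Proposition C.3.) The assignment can be coupled with i.i.d. standardized Bernoulli$(r_1)$ variables $\xi_i$ so that
$$
\sqrt n(\hat\tau_{\rm db}-\bar\tau)=\sqrt{\frac{r_1r_0}{n}}\sum_i\ell_i\xi_i-\frac{r_1r_0}{\sqrt n}\sum_{i<j}H_{ij}(m_i+m_j)\xi_i\xi_j+o_{\mathbb P}(1).
$$

**(F2)** (Theorem 2.) The statistic $\sqrt n(\hat\tau_{\rm db}-\bar\tau)/\sigma_{\rm hd}$ is asymptotically standard normal if also $\liminf\sigma_{\rm hd}>0$ and
$$
\|e(z)\|_\infty=o(\sqrt n),\qquad z=0,1. \tag{3}
$$

**(F3)** (Theorem 3 and Corollary 2.) We have $\hat\sigma^2=\sigma^2_{\rm hd}+b_n+o_{\mathbb P}(1)$, where $b_n\ge0$, and $b_n=0$ for constant treatment effects.

LYW state (F3) under the hypotheses of (F2), but their proof of this expansion, through Lemmas F.2–F.4, uses only (2). We need this observation only for the studentized part of Theorem 4.

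Condition (3) is known in three situations.

- It follows from (2) when $\max_iH_{ii}\to0$, since $|(HY)_i|\le H_{ii}^{1/2}\|PY\|$. This forces $p=o(n)$.
- Lei and Ding (2021) obtain it for arbitrary covariates when the outcome is linear plus i.i.d. noise that is independent of the covariates and has more than two moments.
- Proposition 3 of LYW allows arbitrary dependence of the outcome on the covariates. It assumes independent coordinates with $4+\eta$ moments and $\limsup p/n<1$. When $p\asymp n$, it also assumes $4+\eta$ moments of the outcome.

To our knowledge, the third result is the strongest available for nonlinear outcomes with $p\asymp n$. Chiang, Matsushita and Otsu (2023), Zhao et al. (2024), Gu, Liu and Ma (2025) and Song (2025) extend regression adjustment to other estimators and designs.

As in LYW, we draw the population at random and then condition on it. We write $\mathbb P_Z$ for probability over the assignment alone.

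**Assumption 1.** The fraction $r_1$ converges in $(0,1)$. The units $(V_i,Y_i(1),Y_i(0))$ are i.i.d., with a law that may depend on $n$. Moreover $X_i=\mu+OV_i$ for a deterministic vector $\mu$ and a deterministic nonsingular matrix $O$.

**Assumption 2.** The variables $Y_1(z)^2$ are uniformly integrable over $z$ and $n$.

**Assumption 3.** $1/\sigma_{\rm hd}=O_{\mathbb P}(1)$.

For an outcome with a fixed law, Assumption 2 means finite variance, without which (2) fails. We consider three properties of a sequence of covariate laws.

- **(L)** For all outcomes satisfying Assumption 2, $\|e(z)\|_\infty=o_{\mathbb P}(\sqrt n)$.
- **(N)** For all outcomes satisfying Assumptions 2 and 3, $\sup_x|\mathbb P_Z\{\sqrt n(\hat\tau_{\rm db}-\bar\tau)/\sigma_{\rm hd}\le x\}-\Phi(x)|=o_{\mathbb P}(1)$.
- **(W)** For the same outcomes and every $x>0$, the Wald interval $\hat\tau_{\rm db}\pm x\hat\sigma/\sqrt n$ has $\mathbb P_Z$-coverage at least $2\Phi(x)-1-o_{\mathbb P}(1)$.

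Section 2 characterizes (L) and (N) under sign symmetry. Section 3 establishes all three properties for three classes of covariates. Section 4 gives the negative results, and Section 5 lists open questions. The proofs are in the Supplement.

## 2. Least favorable outcomes

Let $V$ be the $n\times p$ matrix with rows $V_i^\top$ and columns $V_{\cdot k}$. Then $\Pi$ is the projection onto the span of $\mathbf 1$ and these columns.

**Assumption 4.** The law of $V_1$ is unchanged when any one coordinate changes sign.

The magnitudes of the coordinates may have any tails and any dependence. Define
$$
\Delta_n=\max_{k\le p}\frac{\mathbb E\|\Pi\operatorname{sgn}(V_{\cdot k})\|_\infty}{\sqrt n}.
$$
This measures the largest fitted value when the outcome is the sign of one coordinate. The maximum over $k$ stands outside the expectation.

**Theorem 1.** *There is a universal constant $C$ such that, for all $n$ and $p$ and all i.i.d. $V_i$ satisfying Assumption 4,*
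$$
\Delta_n\le\sup_Y\frac{\mathbb E\|\Pi Y\|_\infty}{\sqrt n}\le C(\Delta_n+n^{-1/4})^{1/8}.
$$
*The supremum is over all random $Y\in[-1,1]^n$ for which the pairs $(V_i,Y_i)$ are i.i.d.*

The supremum includes every function of $p$ variables bounded by one, and the bound has no factor depending on $p$.

The proof uses no spectral information about $V$. Changing the signs of whole columns leaves $\Pi$ fixed but moves $Y$. Once a few coordinates are averaged out, two random sign changes produce nearly orthogonal outcome vectors, so a row of $\Pi$ can correlate with very few of them. We find those coordinates by iterating the large spectrum lemma of Chang (2002), in the manner of arithmetic regularity arguments (Green, 2005). We then show that each of them contributes no more than its own sign does, up to a small error.

**Theorem 2.** *Under Assumption 1, (L) implies (N) and (W). If Assumption 4 also holds, then*
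$$
\Delta_n\to0\iff{\rm(L)}\iff{\rm(N)}.
$$

For sign-symmetric covariates, the residual condition therefore cannot be weakened if normality is to hold for all outcomes. When $\Delta_n\not\to0$, normality fails for a bounded outcome with no treatment effect: the sign of one coordinate plus independent noise.

## 3. Inference with heavy-tailed covariates

**Theorem 3.** *Under Assumption 1, properties (L), (N) and (W) hold in each of the following cases.*

*(a) The coordinates of $V_1$ are independent, and their laws lie in a fixed set $\mathcal F$ of nondegenerate symmetric laws. The set $\mathcal F$ is weakly compact, and the variance is a continuous map $\mathcal F\to(0,\infty]$. The dimension $p<n$ is arbitrary.*

*(b) $V_1=R\zeta$, where $\zeta\sim\mathcal N(0,I_p)$ and $R>0$ is independent of $\zeta$ with any fixed law. The dimension satisfies $p<n$ and $p\to\infty$.*

*(c) The coordinates of $V_1$ are independent with mean zero and variance one, and their squares are uniformly integrable over $k$ and $n$. The dimension satisfies $\limsup p/n<1$.*

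In (a), every finite set of nondegenerate symmetric laws qualifies, so no moment is required. The family of $t_\nu$ laws with $0<\nu_0\le\nu\le\infty$ also qualifies. In particular, (a) covers a finite-variance outcome that is a nonlinear function of a Cauchy index. This is an i.i.d. version of the second supplementary experiment of LYW.

Part (b) includes the multivariate $t$ and Cauchy laws, whose coordinates are dependent. Both (a) and (b) allow $p/n\to1$.

Part (c) needs no symmetry and has a separate proof. It lowers both moment exponents in Proposition 3 of LYW from $4+\eta$ to two. Their proposition also gives a polynomial rate, which we do not claim and which inference does not need.

## 4. Counterexamples and a variance lower bound

Arbitrarily heavy fixed tails are harmless in Theorem 3(a). Rare values of size $\sqrt n$ are not, even though they keep the variance bounded.

**Proposition 1.** *Under Assumption 1, let the coordinates of $V_1$ be i.i.d. and symmetric, with absolute value $\sqrt n$ with probability $1/n$, and $1$ otherwise. If $\limsup p/n<1$, then $\liminf\Delta_n>0$. Hence (L) and (N) fail.*

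These laws have variance below two and converge weakly to a law of variance one. Continuity of the variance in Theorem 3(a), and uniform integrability in Theorem 3(c), therefore cannot be replaced by boundedness.

Leverage scores are observed, so one might hope to use them in place of (3). The next example rules this out when $p\asymp n$. The covariates can be read as yes-or-no answers, with $q$ respondents answering yes to every question.

**Theorem 4.** *Fix an integer $q\ge1$. Let $r_1=1/2$ and $p/n\to\alpha\in(0,1)$. For $i\le q$, set $X_i=(1,\dots,1)^\top$ and $Y_i(1)=Y_i(0)=0$. For $i>q$, draw $X_i$ independently and uniformly from $\{\pm1\}^p$, and set $Y_i(1)=Y_i(0)=p^{-1/2}\sum_kX_{ik}$. Define*
$$
w=\frac{1-\alpha}{1+(q-1)\alpha},\qquad\theta=\frac{qw^2}{(1+2\alpha)qw+\alpha}\in(0,1).
$$
*The following limits hold in probability over the population.*

*(i) $\max_iH_{ii}\to\alpha$, and $\sigma_{\rm hd}$ tends to a positive constant. If $q=1$, then $\max_i|H_{ii}-\alpha|\to0$.*

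*(ii) The randomization distributions of $\sqrt n(\hat\tau_{\rm db}-\bar\tau)/\sigma_{\rm hd}$ and $\sqrt n(\hat\tau_{\rm db}-\bar\tau)/\hat\sigma$ converge to the law of*
$$
\sqrt{\theta/q}\,(\varepsilon_1+\dots+\varepsilon_q)+\sqrt{1-\theta}\,N,
$$
*where the $\varepsilon_j$ are uniform signs, $N$ is standard normal, and all are independent.*

With $q=1$, one unit destroys normality although all leverage scores are asymptotically equal. With $q=4$ and $\alpha\downarrow0$, we have $\theta\to1$, and the limit law approaches one with mass $1/8$ on $\{\pm2\}$. The limiting coverage of the nominal 95% interval then tends to $7/8$.

For an i.i.d. version, make each unit atypical independently with probability $q/n$. Exactly $q$ atypical units occur with probability bounded away from zero, so (L) fails. Here $\operatorname{sgn}(V_{\cdot k})=V_{\cdot k}$, so $\Delta_n=n^{-1/2}$. Thus Assumption 4 cannot be dropped from Theorem 1. Likewise, bounded coordinates do not give (L) without independence.

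Finally, the efficiency gain need not extend to heavy tails when validity does.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold and $p=o(n)$. Let the coordinates of $V_1$ be i.i.d. symmetric stable with a fixed index below two, or let $V_1$ be as in Theorem 3(b) with $\mathbb ER^2=\infty$. Then $\|HY(z)\|^2=o_{\mathbb P}(n)$ and $\sigma^2_{\rm hd}=\sigma^2_{\rm cre}+o_{\mathbb P}(1)$.*

This holds even when the outcomes are deterministic functions of the covariates. For these laws, a first-order gain from $\hat\tau_{\rm db}$ is possible only if $p/n$ does not tend to zero.

## 5. Conclusion

For sign-symmetric covariates, $p$ sign outcomes decide whether debiased regression adjustment is asymptotically normal for all outcomes satisfying Assumptions 2 and 3. This criterion removes all covariate moments for fixed symmetric laws with independent coordinates, and it detects failures that bounded variances do not exclude.

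Three questions remain open. We do not know whether (L) holds for i.i.d. coordinates from every fixed asymmetric law with infinite variance. We have not optimized the exponent $1/8$ in Theorem 1. We also have not determined the efficiency gain with heavy-tailed covariates when $p\asymp n$.

---

# Supplement

Appendix A collects elementary lemmas. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves the results of Section 4.

## A. Some useful lemmas

**Lemma A.1.** *If $A$ is a deterministic projection and $y$ has independent symmetric entries in $[-1,1]$, then $\mathbb E\|Ay\|_\infty\le\sqrt{2\log(2n)}$.*

*Proof.* Each row of $A$ has norm at most one, so each entry of $Ay$ is sub-Gaussian with variance proxy one. Apply the sub-Gaussian maximal inequality. ∎

**Lemma A.2.** *Assumption 2 implies (2) in probability. To prove (L), it suffices to show that $\|\Pi Y\|_\infty=o_{\mathbb P}(\sqrt n)$ for all outcomes bounded by one.*

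*Proof.* Write $Y=Y'+Y''$, where $Y_i''=Y_i1\{|Y_i|>T\}$. Then $\sup_n\mathbb E\|Y''\|^2/n\to0$ as $T\to\infty$. Both claims follow from $\|Y\|_\infty\le T+\|Y''\|$ and $\|\Pi Y''\|_\infty\le\|Y''\|$. ∎

The next argument is standard; compare Tao and Vu (2010).

**Lemma A.3.** *Let $M$ be a deterministic projection of rank at least $cn$. Let $v$ have i.i.d. entries with $\mathbb P(|v_1|>T)\le c/4$ and $\operatorname{var}(v_1\mid|v_1|\le T)\ge\sigma^2>0$. Then*
$$
\mathbb P(\|Mv\|^2\le c\sigma^2n/8)\le Ce^{-c'n},
$$
*where $C$ and $c'$ depend only on $c,\sigma,T$.*

*Proof.* Let $I=\{i:|v_i|\le T\}$. By Hoeffding's inequality, $I$ omits at most $cn/2$ indices with probability at least $1-e^{-c^2n/8}$. In that case $\sum_{i\in I}M_{ii}\ge cn/2$.

Condition on $I$ and on the entries outside it. Then $\|Mv\|$ is a convex 1-Lipschitz function of independent variables in $[-T,T]$, with second moment at least $c\sigma^2n/2$. By Talagrand (1996), such a function deviates from its median by more than $x$ with probability at most $4e^{-x^2/(16T^2)}$. In particular, its median is within $8T$ of its root mean square. The claim follows. ∎

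## B. Sign symmetry and the largest fitted value

### B.1. Absorbing the intercept

Only the joint law matters, so write $Y_i=F(V_i,U_i)$ with independent uniform variables $U_i$. Attach independent signs to the zero coordinates of $V_i$. Then $V_{ik}=s'_{ik}W_{ik}$, where $W_{ik}=|V_{ik}|$ and the $s'_{ik}$ are i.i.d. signs independent of $(W,U)$.

Draw further independent signs $s_{i0}$, and put $W_{i0}=1$ and $s_{ik}=s_{i0}s'_{ik}$. Multiply the $i$th row of $[\mathbf 1,V]$, and the outcome $Y_i$, by $s_{i0}$. This changes only the signs of the fitted values. In the rest of this appendix, $\Pi$ and $Y$ denote the transformed objects.

The transformed design has columns $v_k=(s_{ik}W_{ik})_{i\le n}$ for $0\le k\le p$, and all the $s_{ik}$ are i.i.d. signs. Since $\operatorname{sgn}v_0=v_0$,
$$
\mathbb E\|\Pi\operatorname{sgn}v_k\|_\infty\le\sqrt n\,\Delta_n+1,\qquad0\le k\le p. \tag{4}
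$$

We have $Y_i=f_i(s_i)$, where $s_i=(s_{i0},\dots,s_{ip})$ and $f_i$ is determined by $(W_i,U_i)$. Negating $s_i$ leaves $V_i$ unchanged, so $f_i$ is odd. With $\chi_S(s)=\prod_{k\in S}s_k$, its Walsh expansion is therefore $f_i=\sum_{S\ne\emptyset}\hat f_i(S)\chi_S$.

For $J\subset\{0,\dots,p\}$, let $Y^J\in[-1,1]^n$ be the average of $Y$ over the signs in the columns $J$:
$$
Y_i^J=\sum_{S\cap J=\emptyset}\hat f_i(S)\chi_S(s_i).
$$
Let $M_k$ project onto the orthogonal complement of the columns other than $v_k$. Put $u_k=M_kv_k/\|M_kv_k\|$, with $0/0=0$. Then
$$
\Pi=(I-M_k)+u_ku_k^\top. \tag{5}
$$

### B.2. The contribution of one column

**Lemma B.1.** *Fix $k$. Let $y_i=s_{ik}g_i$, where $g\in[-1,1]^n$ is a function of $(W,U)$ and of the signs outside column $k$. Then*
$$
\mathbb E\|(I-M_k)y\|_\infty\le\sqrt{2\log(2n)},\qquad\mathbb E\|\Pi y\|_\infty\le\sqrt n\,\Delta_n+Cn^{1/4}.
$$

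*Proof.* Condition on everything except the signs in column $k$, and drop the index $k$. Thus $s_i$ now denotes a single sign, and $u_i$ an entry of $u$. The first bound is Lemma A.1.

Write any function $G$ of $s$ as $E_iG+s_i\partial_iG$, where neither $E_iG$ nor $\partial_iG$ involves $s_i$. Then
$$
\langle u,y\rangle=\sum_ig_i\,\partial_iu_i+Q(g),\qquad Q(g)=\sum_ig_is_iE_iu_i. \tag{6}
$$

*Step 1: comparison with the sign outcome.* The vector $u$ is a subgradient of the convex function $v\mapsto\|Mv\|$. Hence $\langle u(v)-u(v'),v-v'\rangle\ge0$. Taking $v$ and $v'$ to differ in the $i$th sign gives $\partial_iu_i\ge0$ when $W_i>0$. When $W_i=0$, we have $\partial_iu_i=0$.

The outcome $y^*=\operatorname{sgn}v$ corresponds to $g_i^*=1\{W_i>0\}$. Applying (6) to $g$ and to $g^*$ gives
$$
|\langle u,y\rangle|\le|\langle u,y^*\rangle|+|Q(g)|+|Q(g^*)|. \tag{7}
$$

*Step 2: the remainder.* For $i\ne j$,
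$$
\mathbb E[s_i(E_iu_i)\,s_j(E_ju_j)]=\mathbb E[(\partial_jE_iu_i)(\partial_iE_ju_j)].
$$
Using $2|ab|\le a^2+b^2$, Jensen's inequality and $\|u\|\le1$, we obtain
$$
\mathbb EQ(g)^2\le1+\sum_j\mathbb E\|\partial_ju\|^2.
$$

Let $\zeta\sim\mathcal N(0,I_n)$ and $\psi_\zeta(s)=\operatorname{sgn}\langle\zeta,Mv\rangle$. Then $u=\sqrt{\pi/2}\,\mathbb E_\zeta[\zeta\psi_\zeta]$. Bessel's inequality gives
$$
\|\partial_ju\|^2\le\tfrac\pi2\mathbb E_\zeta(\partial_j\psi_\zeta)^2\le\tfrac\pi2\mathbb E_\zeta|\partial_j\psi_\zeta|.
$$
For fixed $\zeta$, we have $\psi_\zeta=\operatorname{sgn}\sum_ja_js_j$ for some real numbers $a_j$, so $|\partial_j\psi_\zeta|=\operatorname{sgn}(a_j)\partial_j\psi_\zeta$. This gives the usual influence bound for threshold functions (O'Donnell, 2014):
$$
\sum_j\mathbb E_s|\partial_j\psi_\zeta|=\mathbb E_s\Big[\psi_\zeta\sum_j\operatorname{sgn}(a_j)s_j\Big]\le\sqrt n.
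$$
Thus $\mathbb EQ(g)^2\le3\sqrt n$, and likewise for $g^*$.

*Step 3: conclusion.* By (5) and (7),
$$
\|\Pi y\|_\infty\le\|\Pi y^*\|_\infty+\|(I-M)y\|_\infty+\|(I-M)y^*\|_\infty+|Q(g)|+|Q(g^*)|.
$$
Take unconditional expectations and use (4). ∎

### B.3. The contribution of the remaining columns

Put $\omega(S)=\mathbb E\hat f_1(S)^2$. This is a measure on nonempty sets, of total mass at most one. For $d\in\{\pm1\}^{p+1}$, define
$$
\varphi_J(d)=\sum_{S\cap J=\emptyset}\omega(S)\chi_S(d).
$$
Let $\mathbb P_d$ be the uniform law of $d$.

**Lemma B.2.** *For $t\in(0,1)$, there are deterministic sets $J_1\subset J_2\subset\cdots$ with $|J_a|\le32a/t^3$ and $\mathbb P_d(\varphi_{J_a}\ge t)\le e^{-2a}$.*

*Proof.* Start from $J=\emptyset$ and run stages $a=1,2,\dots$. At stage $a$, put $A=\{\varphi_J\ge t\}$. If $\mathbb P_d(A)\le e^{-2a}$, set $J_a=J$ and go to the next stage. Otherwise enlarge $J$ as follows and repeat the stage.

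Let $\Gamma$ be the family of nonempty sets $S$ disjoint from $J$ with $\mathbb E_d[\chi_S\mid A]\ge t/2$. Since
$$
t\le\mathbb E_d[\varphi_J\mid A]\le\omega(\Gamma)+t/2,
$$
we have $\omega(\Gamma)\ge t/2$.

Identify sets with vectors over $\mathbb F_2$, and let $S_1,\dots,S_b\in\Gamma$ be a basis of the span of $\Gamma$. The characters $\chi_{S_j}$ are independent signs under $\mathbb P_d$. By Jensen's inequality,
$$
e^{bt^2/4}\le\mathbb E_d\Big[\exp\Big(\frac t2\sum_j\chi_{S_j}\Big)\,\Big|\,A\Big]\le\frac{e^{bt^2/8}}{\mathbb P_d(A)}.
$$
So $b<16a/t^2$, which is Chang's lemma.

Row reduction gives $b$ pivot coordinates such that every nonzero vector of the span is nonzero at some pivot. Add these coordinates to $J$. Every $S\in\Gamma$ now meets $J$, so $\omega\{S:S\cap J=\emptyset\}$ drops by at least $t/2$. There are therefore at most $2/t$ enlargements in total. Each one made up to stage $a$ adds fewer than $16a/t^2$ coordinates. ∎

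For a function $G$ of $(s,W,U)$, let $G[d]$ be its value after every $s_{ik}$ is replaced by $d_ks_{ik}$. This substitution preserves the law of $(s,W,U)$. Call $G$ *invariant* if $G[d]=G$ for all $d$. The matrix $\Pi$ is invariant, and so are the absolute values of the entries of each $u_k$.

**Lemma B.3.** *Let $\epsilon\in(0,1)$, and take the sets of Lemma B.2 with $t=\epsilon^2/4$. If $h$ is an invariant random vector with $\|h\|\le1$, and $1\le a\le n\epsilon^4/64$, then*
$$
\mathbb P\big(|\langle h,Y^{J_a}\rangle|\ge\epsilon\sqrt n\big)\le4\epsilon^{-1}e^{-a}.
$$

*Proof.* Write $y=Y^{J_a}$. Given $(s,W,U)$, let $A=\{d:\langle h,y[d]\rangle\ge\epsilon\sqrt n\}$. Invariance of $h$ gives
$$
\mathbb E\,\mathbb P_d(A)=\mathbb P(\langle h,y\rangle\ge\epsilon\sqrt n).
$$

Suppose $A$ is nonempty, and draw $d,d'$ independently and uniformly from $A$. Then $\langle y[d],y[d']\rangle$ is at most $n$, and its mean is $\|\mathbb E_d(y[d]\mid A)\|^2\ge\epsilon^2n$. It is therefore at least $\epsilon^2n/2=2tn$ with probability at least $\epsilon^2/2$. For unconditioned $d$ and $d'$, this yields
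$$
\frac{\epsilon^2}2\,\mathbb P_d(A)^2\le\mathbb P_{d,d'}\big(\langle y[d],y[d']\rangle\ge2tn\big). \tag{8}
$$

Now fix $d,d'$ and let $(s,W,U)$ be random. The inner product is a sum of $n$ independent terms in $[-1,1]$, with total mean $n\varphi_{J_a}(dd')$. By Hoeffding's inequality, the expectation of the right side of (8) is at most
$$
\mathbb P_d(\varphi_{J_a}\ge t)+e^{-nt^2/2}\le2e^{-2a}.
$$
Jensen's inequality gives $\mathbb E\,\mathbb P_d(A)\le2\epsilon^{-1}e^{-a}$. Repeat the argument for $-h$. ∎

### B.4. Proof of Theorem 1

The lower bound follows by taking the sign outcomes. For the upper bound, a direct union bound over all rows would need about $\log n$ applications of Lemma B.1, each costing $\sqrt n\,\Delta_n$. We avoid this loss by stopping at a different stage for each row.

Put $\epsilon=(\Delta_n+n^{-1/4})^{1/8}\ge n^{-1/32}$. Since $\|\Pi Y\|_\infty\le\sqrt n$, we may assume $\epsilon\le1/2$, and hence $n\ge2^{32}$. Set
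$$
B=2048\,\epsilon^{-6},\qquad a_0=\lceil68\log(1/\epsilon)\rceil,\qquad a_1=\lceil3\log n\rceil.
$$
Then $a_0\le a_1\le n\epsilon^4/64$, and the sets in Lemma B.3 satisfy $|J_a|\le Ba$.

List $J_{a_1}$ as $k_1,k_2,\dots$ so that each $J_a$, $a\le a_1$, is an initial segment. Define
$$
y^{(j)}=Y^{\{k_1,\dots,k_{j-1}\}}-Y^{\{k_1,\dots,k_j\}}.
$$
Lemma B.1 applies to $y^{(j)}$ with $k=k_j$. Also $Y=\sum_{j\le|J_a|}y^{(j)}+Y^{J_a}$ for every $a\le a_1$.

For $|J_{a_0}|<j\le|J_{a_1}|$, say that $j$ *marks* row $i$ if $|(u_{k_j})_i|>\epsilon/j^2$. At most $j^4/\epsilon^2$ rows are marked by $j$. Let $a(i)$ be the largest $a\in[a_0,a_1]$ such that no $j\le|J_a|$ marks $i$. Using (5) and $|\langle u_{k_j},y^{(j)}\rangle|\le\sqrt n$,
$$
|(\Pi Y)_i|\le\sum_{j\le|J_{a_0}|}\|\Pi y^{(j)}\|_\infty+\sum_{j\le|J_{a_1}|}\Big\{\|(I-M_{k_j})y^{(j)}\|_\infty+\frac{\epsilon\sqrt n}{j^2}\Big\}+\big|(\Pi Y^{J_{a(i)}})_i\big|. \tag{9}
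$$

The two sums do not depend on $i$. By Lemma B.1, their expectations are at most
$$
CBa_0\,\epsilon^8\sqrt n\qquad\text{and}\qquad Ba_1\sqrt{2\log(2n)}+2\epsilon\sqrt n.
$$
Both are at most $C\epsilon\sqrt n$, because $B\le Cn^{3/16}$ and $\epsilon\log(1/\epsilon)\le1$.

For the last term of (9), let $I_a=\{i:a(i)=a\}$. These sets are invariant. If $a<a_1$, every row of $I_a$ is marked by some $j\le B(a+1)$. Hence $|I_a|\le B^5(a+1)^5/\epsilon^2$.

For each $b\ge1$, apply Lemma B.3 with $h$ equal to the row of $\Pi$ indexed by the $b$th smallest element of $I_a$. Take $h=0$ if there is no such element. A union bound gives
$$
\mathbb P\Big(\max_i\big|(\Pi Y^{J_{a(i)}})_i\big|\ge\epsilon\sqrt n\Big)\le\frac4\epsilon\Big\{\sum_{a\ge a_0}\frac{B^5(a+1)^5}{\epsilon^2}e^{-a}+ne^{-a_1}\Big\}\le C\epsilon^{-33}e^{-a_0/2}+\frac4{\epsilon n^2}\le C\epsilon.
$$
This maximum never exceeds $\sqrt n$, so its expectation is at most $C\epsilon\sqrt n$. Substituting into (9) completes the proof. ∎

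## C. The criterion for asymptotic normality

**Lemma C.1.** *Consider deterministic populations with $Y(1)=Y(0)=Y$ and $r_1$ converging in $(0,1)$. Suppose that (2) holds, $\liminf\sigma_{\rm hd}>0$, and $\liminf\|(I-\Pi)Y\|_\infty/\sqrt n>0$. Then $\sqrt n(\hat\tau_{\rm db}-\bar\tau)/\sigma_{\rm hd}$ does not converge to a normal law.*

*Proof.* By (1) and (2), $\sigma_{\rm hd}=O(1)$. Also $\|P\operatorname{diag}(H)PY\|_\infty\le2\|PY\|_\infty=o(\sqrt n)$. So there is an index $i=i_n$ with $\liminf|\ell_i|/\sqrt n>0$.

The quadratic terms of (F1) that involve $\xi_i$ have total variance at most $C\|m\|_\infty^2/n\to0$, since $\sum_jH_{ij}^2\le1$. The statistic therefore equals $a_n\xi_i+R_n+o_{\mathbb P}(1)$. Here $|a_n|$ is bounded away from zero and infinity, and $R_n$ is tight and independent of $\xi_i$.

Every subsequential limit thus has a nondegenerate two-point law as a convolution factor. By Cramér's decomposition theorem, a normal law has only normal factors. ∎

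*Proof of Theorem 2.* Assume (L), and suppose that (N) or (W) fails. Then for some $\delta>0$, along a subsequence, the Kolmogorov distance or the coverage deficit exceeds $\delta$ with probability at least $\delta$.

By Lemma A.2, (L) and Assumption 3, there are $C<\infty$ and $\epsilon_n\to0$ such that, with probability above $1-\delta$ for large $n$,
$$
\|PY(z)\|^2\le Cn,\qquad\|PY(z)\|_\infty+\|e(z)\|_\infty\le\epsilon_n\sqrt n,\qquad\sigma_{\rm hd}\ge1/C.
$$
For each such $n$, choose a population in the intersection of the two events. This deterministic sequence contradicts (F2) and (F3). Hence (L) implies (N) and (W).

Now suppose Assumption 4 holds. If $\Delta_n\to0$, Theorem 1 and Lemma A.2 give (L). It remains to show that (N) fails when $\Delta_n\not\to0$.

Along a subsequence, choose $k=k_n$ with $\mathbb E\|\Pi\operatorname{sgn}V_{\cdot k}\|_\infty\ge2\delta\sqrt n$. This norm is at most $\sqrt n$, so it is at least $\delta\sqrt n$ with probability at least $\delta$. Take
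$$
Y(1)=Y(0)=Y=\operatorname{sgn}V_{\cdot k}+\varepsilon,
$$
where $\varepsilon$ is a vector of independent signs. By Lemma A.1, $\|(I-\Pi)Y\|_\infty\ge\delta\sqrt n/2$ with probability at least $\delta/2$ for large $n$.

The matrix $K$ has operator norm at most two and diagonal entries at least $1-3/n$. Given $V$, the variable $\|KY\|^2$ therefore has mean at least $n-6$ and variance $O(n)$. By (1), $\sigma_{\rm hd}\ge1$ with probability tending to one, so Assumption 3 holds.

If (N) held, we could choose populations in these events for which the Kolmogorov distance tends to zero. This contradicts Lemma C.1. ∎

## D. Verification for heavy-tailed covariates

**Lemma D.1.** *Let $M$ be a random projection, and let $v$ have identically distributed entries. Suppose that, given $M$ and $(|v_i|)_{i\le n}$, the nonzero entries of $v$ have independent uniform signs. Put $s=\operatorname{sgn}v$ and $u=Mv/\|Mv\|$. Then $\|u\|_\infty|\langle u,s\rangle|=o_{\mathbb P}(\sqrt n)$ under either of the following conditions:*

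*(i) $\operatorname{rank}M=o(n)$;*

*(ii) $v_1$ is tight over $n$, and $\|Mv\|_\infty/\|Mv\|^2=o_{\mathbb P}(n^{-1/2})$.*

In our application, $Mv/\|Mv\|^2$ is the vector of weights in one least squares coefficient. Condition (ii) is thus related to the condition of Huber (1973) for normality of that coefficient; see also Lei, Bickel and El Karoui (2018).

*Proof.* For (i), use $\mathbb E\langle u,s\rangle^2\le\mathbb E\|Ms\|^2\le\mathbb E\operatorname{rank}M$.

For (ii), fix $T$. Split $v=v'+v''$ and $s=s'+s''$, where a single prime keeps the entries with $|v_i|\le T$. We have $|\langle Mv',s'\rangle|\le Tn$.

Given $M$, $v''$ and all the magnitudes, $\langle Mv'',s'\rangle$ has mean zero and variance at most $\|Mv''\|^2$. Also $\|Mv''\|\le\|Mv\|+T\sqrt n$. Hence $|\langle Mv,s'\rangle|\le O_{\mathbb P}(n)+O_{\mathbb P}(1)\|Mv\|$, and
$$
\|u\|_\infty|\langle u,s\rangle|\le\|s''\|+O_{\mathbb P}(1)+O_{\mathbb P}(n)\frac{\|Mv\|_\infty}{\|Mv\|^2}.
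$$
Since $\mathbb E\|s''\|^2=n\mathbb P(|v_1|>T)$, it remains to let $n\to\infty$ and then $T\to\infty$. ∎

For parts (a) and (b), let $v=V_{\cdot k}$ be a column attaining $\Delta_n$. Let $M$ project onto the orthogonal complement of $\mathbf 1$ and the other columns. Then $\Pi s=(I-M)s+u\langle u,s\rangle$. By Lemma A.1, bounded convergence and Theorem 2, it suffices to obtain the conclusion of Lemma D.1. We may pass to subsequences in doing so.

*Proof of Theorem 3(a).* Here $M$ is independent of $v$, so it suffices to treat an arbitrary deterministic sequence of projections. By Lemma D.1(i), we may assume $\operatorname{rank}M\ge cn$. By compactness, we may assume that the law of $v_1$ converges weakly to some $\nu\in\mathcal F$. In particular, $v_1$ is tight.

For every large continuity point $T$ of $\nu$, Lemma A.3 applies for large $n$, with $\sigma^2$ equal to half the variance of $\nu$ conditioned on $[-T,T]$.

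If $\nu$ has infinite variance, this $\sigma^2$ is arbitrarily large, so $\|Mv\|^2/n\to\infty$ in probability. Then $\|Mv\|_\infty/\|Mv\|^2\le1/\|Mv\|=o_{\mathbb P}(n^{-1/2})$.

If $\nu$ has finite variance, Lemma A.3 gives $\|Mv\|^2\ge c'n$ with probability tending to one. Continuity of the variance makes $v_1^2$ uniformly integrable. With the truncation used above, $\|Mv\|_\infty\le\|Mv'\|_\infty+\|v''\|$. Lemma A.1 and uniform integrability then give $\|Mv\|_\infty=o_{\mathbb P}(\sqrt n)$.

In both cases, Lemma D.1(ii) applies. ∎

*Proof of Theorem 3(b).* Almost surely $\operatorname{rank}M=n-p$. By Lemma D.1(i), we may assume $p\le(1-2c)n$. Put $\Sigma=V^\top PV$, and let $\lambda$ be its smallest eigenvalue.

Write $V_i=R_i\zeta_i$. Choose $\rho>0$ with $\mathbb P(R\ge\rho)>1-c$, and let $I=\{i:R_i\ge\rho\}$. For every $b\in\mathbb R^p$,
$$
b^\top\Sigma b=\min_a\sum_i(R_i\zeta_i^\top b-a)^2\ge\rho^2\min_a\sum_{i\in I}(\zeta_i^\top b-a/R_i)^2.
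$$
Given the $R_i$, the last minimum is the quadratic form of a standard Wishart matrix with $|I|-1$ degrees of freedom. An $N\times p$ standard Gaussian matrix has smallest singular value at least $\sqrt N-\sqrt p-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Thus $\lambda\ge c'n$ with probability tending to one.

The vector $Mv/\|Mv\|^2$ is the $k$th column of $A=PV\Sigma^{-1}$. By rotation invariance, it has the law of $A\vartheta$, where $\vartheta$ is an independent uniform unit vector. Since $A^\top A=\Sigma^{-1}$, the rows $A_i$ satisfy $\|A_i\|^2\le1/\lambda$ and $\sum_i\|A_i\|^2\le p/\lambda$. Hence
$$
\mathbb E_\vartheta\|A\vartheta\|_\infty^4\le\frac3{p^2}\sum_i\|A_i\|^4\le\frac3{p\lambda^2}.
$$
It follows that $\|Mv\|_\infty/\|Mv\|^2=O_{\mathbb P}(p^{-1/4}n^{-1/2})$. The law of $v_1$ is fixed, so Lemma D.1(ii) applies. ∎

*Proof of Theorem 3(c).* By Lemma A.2 and Theorem 2, it suffices to bound $\|\Pi Y\|_\infty$ when $|Y_i|\le1$. Put $x_i=(1,V_i^\top)^\top$, $D=[\mathbf 1,V]$ and $G=D^\top D$.

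*Step 1: linear forms.* Split each coordinate into a centered bounded part and a centered part of small variance. For every unit vector $b$, this writes $x_1^\top b$ as a term with bounded fourth moment plus a term that is small in $L^2$, uniformly in $b$ and $n$. So the variables $(x_1^\top b)^2$, which have mean one, are uniformly integrable. Consequently
$$
\inf_{n,b}\mathbb P(|x_1^\top b|\ge1/2)>0,\qquad\lim_{t\to\infty}\sup_{n,b}t^2\,\mathbb P(|x_1^\top b|>t)=0. \tag{10}
$$

*Step 2: the least squares coefficient is tight.* By Lemma A.3 and a union bound, with probability tending to one every column of $V$ is at distance at least $c\sqrt n$ from the span of $\mathbf 1$ and the other columns. The diagonal entries of $\Sigma^{-1}=(V^\top PV)^{-1}$ are the inverse squares of these distances, so $\operatorname{tr}\Sigma^{-1}\le c^{-2}$. Since $\mathbb E\|\bar V\|^2=p/n$, block inversion gives
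$$
\operatorname{tr}G^{-1}=\operatorname{tr}\Sigma^{-1}+n^{-1}+\bar V^\top\Sigma^{-1}\bar V=O_{\mathbb P}(1).
$$

Let $\hat\beta=G^{-1}D^\top Y$, and add an independent unit $(x,y)$. Its residual in the regression on all $n+1$ units is $(y-x^\top\hat\beta)/(1+x^\top G^{-1}x)$. By exchangeability, this residual has second moment at most one.

Given the first $n$ units, $x^\top G^{-1}x$ has mean $\operatorname{tr}G^{-1}$. Thus $x^\top\hat\beta=O_{\mathbb P}(1)$. The first part of (10) now gives $\|\hat\beta\|=O_{\mathbb P}(1)$.

*Step 3: comparison with ridge regression.* For fixed $\lambda>0$, let $\hat\beta_\lambda$ minimize $\|Y-D\beta\|^2+\lambda n\|\beta\|^2$. Comparing the objective at $\hat\beta_\lambda$ and at $\hat\beta$ gives
$$
\|\Pi Y-D\hat\beta_\lambda\|^2\le\lambda n\|\hat\beta\|^2. \tag{11}
$$

Let $\hat\beta_{\lambda,-i}$ minimize the same objective without unit $i$. It is independent of $x_i$, and comparison with $\beta=0$ gives $\|\hat\beta_{\lambda,-i}\|^2\le1/\lambda$. By the Sherman–Morrison formula, $x_i^\top\hat\beta_\lambda$ is a convex combination of $Y_i$ and $x_i^\top\hat\beta_{\lambda,-i}$.

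The second part of (10) and a union bound therefore give $\|D\hat\beta_\lambda\|_\infty=o_{\mathbb P}(\sqrt n)$. Combine this with (11) and Step 2, and let $\lambda\downarrow0$. ∎

## E. Proofs of the negative results

*Proof of Proposition 1.* Let $v=V_{\cdot1}$ and $s=\operatorname{sgn}v$, and define $M$ as in Appendix D. Then $M$ is independent of $v$, and $\operatorname{tr}M\ge n-p\ge cn$. So at least $cn/2$ diagonal entries of $M$ are at least $c/2$.

With probability tending to $1/e$, exactly one entry of $v$ has magnitude $\sqrt n$. Condition on this event. The index $i$ of that entry is uniform and independent of $(M,s)$, so $M_{ii}\ge c/2$ with probability at least $c/2$. We also have
$$
v=s+(\sqrt n-1)s_i\mathbf 1_{\{i\}},\qquad\|Mv\|^2\le2n,\qquad\|Ms\|^2=\operatorname{tr}M+O_{\mathbb P}(\sqrt n),\qquad(Ms)_i=O_{\mathbb P}(1).
$$

The pairs $(M\mathbf 1_{\{i\}},Mv)$ and $(M\mathbf 1_{\{i\}},Ms)$ have the same Gram determinant. On the event $M_{ii}\ge c/2$, this gives
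$$
1-\Pi_{ii}=M_{ii}-\frac{(Mv)_i^2}{\|Mv\|^2}=\frac{M_{ii}\|Ms\|^2-(Ms)_i^2}{\|Mv\|^2}\ge\frac{c^2}4-o_{\mathbb P}(1).
$$
Since $\Pi v=v$, we have $|(\Pi s)_i|=1+(\sqrt n-1)(1-\Pi_{ii})$. Hence $\liminf\Delta_n>0$, and Theorem 2 completes the proof. ∎

*Proof of Theorem 4.* Put $I=\{1,\dots,q\}$. Let $x_j=(1,X_j^\top)^\top$, and let $x_*$ be the common value of $x_j$ for $j\in I$. By Lemma A.3, the matrix $G_0=\sum_{j>q}x_jx_j^\top$ is invertible with probability tending to one. Define
$$
\kappa=x_*^\top G_0^{-1}x_*,\qquad\gamma_j=x_j^\top G_0^{-1}x_*.
$$

Consider the design formed by the units $j>q$ and $b$ copies of $x_*$. By the Sherman–Morrison formula, the leverage scores of a copy and of unit $j$, with the intercept included, are
$$
\frac\kappa{1+b\kappa}\qquad\text{and}\qquad x_j^\top G_0^{-1}x_j-\frac{b\gamma_j^2}{1+b\kappa}. \tag{12}
$$

Proposition 2 of LYW implies that, for i.i.d. sign covariates with $p/n\to\alpha<1$, all leverage scores tend to $\alpha$ uniformly in probability. This applies to $b=0$. It also applies to $b=1$, because multiplying the covariate columns by independent signs makes that design i.i.d. without changing its span.

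Comparing these two cases in (12) gives $\kappa\to\alpha/(1-\alpha)$ and $\max_{j>q}|\gamma_j|\to0$. Taking $b=q$ now gives $\max_{j>q}|H_{jj}-\alpha|\to0$, and $H_{ii}\to\alpha/\{1+(q-1)\alpha\}$ for $i\in I$. This proves the claims about leverage.

The vector $Y+\sqrt p\,\mathbf 1_I$ lies in the column span, so the residual vector is $e=-\sqrt p\,(\mathbf 1_I-\Pi\mathbf 1_I)$. With $w_n=1/(1+q\kappa)\to w$, we obtain
$$
e_i=-\sqrt p\,w_n\ \ (i\le q),\qquad e_j=\sqrt p\,qw_n\gamma_j\ \ (j>q),\qquad\|e\|^2=pqw_n.
$$

The outcomes are sub-Gaussian, so (2) holds in probability and $\|PY\|^2/n\to1$. The leverage limits give $\|KY-e-\alpha PY\|=o_{\mathbb P}(\sqrt n)$. Since $\langle e,PY\rangle=\|e\|^2$,
$$
\frac{\|KY\|^2}n\to\alpha\{(1+2\alpha)qw+\alpha\},\qquad\frac{(KY)_i^2}n\to\alpha w^2\ \ (i\le q),\qquad\max_{j>q}\frac{(KY)_j^2}n\to0.
$$

Here $m=0$ and $\ell=4KY$, so $\sigma_{\rm hd}$ has a positive limit. By (F1), the standardized statistic equals $\sum_i(KY)_i\xi_i/\|KY\|+o_{\mathbb P}(1)$, with i.i.d. signs $\xi_i$. Each of the first $q$ squared coefficients tends to $\theta/q$. The remaining sum is independent of those terms, and it tends to $\mathcal N(0,1-\theta)$ by Lindeberg's theorem. Finally, (F3) gives $\hat\sigma/\sigma_{\rm hd}\to1$. ∎

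*Proof of Proposition 2.* In both cases there is a fixed variable $\Lambda$ of infinite variance such that every $b^\top V_1$, $b\ne0$, has the law of a positive multiple of $\Lambda$. Let $\mathcal B$ be the set of $b$ for which that multiple is one.

Half-spaces have Vapnik–Chervonenkis dimension $p+1=o(n)$. So the empirical distribution function of the entries of $v=Vb$ converges in probability to that of $\Lambda$, uniformly over its argument and over $b\in\mathcal B$. Clipping to an interval cannot increase a variance, and the variance of the clipped $\Lambda$ diverges as the interval grows. Hence
$$
\inf_{b\in\mathcal B}\|PVb\|^2/n\to\infty\quad\text{in probability}. \tag{13}
$$

Fix $\eta<1/2$, and choose $T$ with $\mathbb P(|\Lambda|>T)<\eta$. With probability tending to one, every such $v$ has at most $\eta n$ entries of magnitude above $T$. Then $|\bar v|\le T+\sqrt{2/n}\,\|Pv\|$, so $\|v\|\le3\|Pv\|+T\sqrt n$. If $|Y_i|\le1$, it follows that
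$$
|\langle Y,Pv\rangle|\le2\sum_i|v_i|\le2Tn+2\sqrt{\eta n}\,\|v\|\le4Tn+6\sqrt{\eta n}\,\|Pv\|.
$$

Divide by $\|Pv\|$, take the supremum over $b$, and use (13). This gives $\|HY\|/\sqrt n\le6\sqrt\eta+o_{\mathbb P}(1)$. Since $\eta$ is arbitrary, truncation as in Lemma A.2 yields $\|HY(z)\|^2=o_{\mathbb P}(n)$ under Assumption 2.

The same truncation, with $H_{ii}\le1$ and $\operatorname{tr}H=o(n)$, gives $\sum_iH_{ii}\{PY(z)\}_i^2=o_{\mathbb P}(n)$. Therefore $\|(K-P)Y(z)\|^2=o_{\mathbb P}(n)$, and
$$
\sum_{i<j}H_{ij}^2(m_i+m_j)^2\le2\sum_iH_{ii}m_i^2=o_{\mathbb P}(n).
$$
Substituting into (1) gives $\sigma^2_{\rm hd}=\sigma^2_{\rm cre}+o_{\mathbb P}(1)$. ∎
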